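# The mixing set with divisible capacities: a faster algorithm and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a Monte Carlo algorithm that minimizes a linear function with integer coefficients over the mixing set with divisible capacities in $\tilde O(n(C+V))$ bit operations. Here $n$ is the number of rows, and $C$ and $V$ bound the encoding sizes of the constraint and objective coefficients. When $V=O(\log n)$, a deterministic version runs in time $\tilde O(nC)$. The previous bound was $O(n^3C)$. We also prove that two quadratic bounds of Conforti and Zambelli are optimal in the worst case: the number of nonzero coefficients in an extended formulation, and the number of arithmetic operations of a deterministic algorithm for real objectives.

**Keywords:** Mixing set, Bit Complexity, Dynamic Programming, Extended Formulations, Lower Bounds.

## 1 Introduction

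Let $\theta_1,\dots,\theta_n$ be positive rationals such that every ratio $\theta_{i+1}/\theta_i$ is an integer, and let $\beta_1,\dots,\beta_n\in\mathbb Q$. The *mixing set with divisible capacities* is

$$
M=\{(s,y)\in\mathbb R_+\times\mathbb Z^n \mid s+\theta_iy_i\ge\beta_i,\ i=1,\dots,n\}. \tag{1}
$$

We study the minimization of $v_0s+\sum_iv_iy_i$ over $M$. We write $m$ for the number of distinct capacities $\theta_i$, and $C$ for the largest encoding size of a number $\theta_i$ or $\beta_i$. When the objective is integral, $V$ is the largest encoding size of its coefficients. Distinct capacities differ by a factor of at least two, so $m\le n$ and $m=O(C)$.

Sets of this form come from lot-sizing [16]. For $m=1$, the convex hull was described by Günlük and Pochet [10], and an extended formulation is due to Miller and Wolsey [13]. (An *extended formulation* of a polyhedron is a linear system, in the original and some additional variables, whose solution set projects onto it.) Without divisibility, optimization is NP-hard, as shown by Eisenbrand and Rothvoss [7].

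Zhao and de Farias [18] solved the divisible case with $O(n^4)$ arithmetic operations, and Di Summa [5] obtained running time $O(n^3C)$. Conforti, Di Summa and Wolsey [2] found an extended formulation of quadratic size. Conforti and Zambelli [3] gave a dynamic program with $O(n^2)$ arithmetic operations, and from it a formulation with $O(n^2)$ nonzero coefficients. Their operands may have size of order $nC$, so their running time is again $O(n^3C)$. These time bounds charge linear time per operation and neglect the size of the objective. We know of no later improvement. The algorithm of [3] is, for instance, the one used by Deppert and Jansen [4] to compute response times of harmonic real-time tasks.

We remove a factor $n^2$ from the running time, up to logarithms. For integral objectives, Theorem 6 gives a Monte Carlo algorithm with running time $\tilde O(n(C+V))$, which is near-linear in the length of an input whose numbers have these sizes. It also gives a deterministic algorithm with running time $\tilde O(n(C+mV))$, which is $\tilde O(nC)$ when $V=O(\log n)$. The main observation is that the decisions in the dynamic program are monotone, so that $O(n\log n)$ comparisons of objective values determine all of them. Each comparison can then be made without computing either value, by adapting a sign test of Nisan [14] (see also Viola [17]).

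We then show that the other two bounds of [3] cannot be improved. For $2\le m\le n$, some sets (1) with at most $m$ capacities require $nm/6-1$ nonzero coefficients in every extended formulation (Theorem 9). A deterministic algorithm for real objectives requires $nm/18-O(n)$ arithmetic operations, even if it may round (Theorem 11). The first bound counts coefficients; we do not determine the least number of inequalities. Finally, a deterministic $\tilde O(n(C+V))$ algorithm for all $V$ would verify products of 0/1 matrices deterministically in near-quadratic time (Theorem 12), which to our knowledge remains an open problem [11].

Time means bit operations on a random access machine, and $\tilde O$ hides a fixed power of $\log(n(C+V))$. We use that arithmetic on rationals of size $\ell$, including rounding, takes time $\ell(\log \ell)^{O(1)}$ [9]. We assume $n\ge2$.

## 2 The normalized problem

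Divide $s$ and all constraints by $\theta_1$, and translate each $y_i$ by $\lfloor\beta_i/\theta_i\rfloor$. Up to an additive constant, the problem becomes

$$
\min\Big\{ws+\sum_{i=1}^nv_iy_i \ \Big|\ s\ge0,\ y\in\mathbb Z^n,\ s+c_iy_i\ge b_i,\ i=1,\dots,n\Big\}, \tag{2}
$$

where $w=v_0\theta_1$, $c_i=\theta_i/\theta_1\in\mathbb Z$ and $0\le b_i<c_i$. We do not bring the $b_i$ to a common denominator, so they keep size $O(C)$. Until the end of Section 4, $M$ denotes the feasible set of (2).

Let $1=q_1<\dots<q_m$ be the distinct values of the $c_i$. The set $I_k=\{i\mid c_i=q_k\}$ is *level* $k$, and $n_k=|I_k|$. Put $\rho_k=q_{k+1}/q_k\ge2$, so that $\sum_k\log\rho_k=O(C)$.

A point of $M$ remains feasible if we increase some $y_i$ by one, or add the vector $(q_m,-q_m/c_1,\dots,-q_m/c_n)$. Hence (2) is unbounded unless

$$
v_1,\dots,v_n\ge0,\qquad w\ge\sum_{i=1}^n v_i/c_i. \tag{3}
$$

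This can be checked in time $\tilde O(n(C+V))$, and we assume that it holds.

**A problem in one variable.** For fixed $s$, the best choice is $y_i=\lceil(b_i-s)/c_i\rceil$. Define

$$
f_k(s)=\sum_{i\in I_k}v_i\Big\lceil\frac{b_i-s}{q_k}\Big\rceil,\qquad F_k(s)=ws+f_1(s)+\dots+f_k(s).
$$

We must minimize $F_m$ on $[0,\infty)$.

Let $0=a^k_0<\dots<a^k_{p_k-1}$ be the elements of $\{0\}\cup\{b_i\mid i\in I_k\}$, and continue the sequence by $a^k_{j+p_k}=a^k_j+q_k$. These are the *breakpoints* of level $k$. Note that $p_k\le n_k+1$. The function $f_k$ is nonincreasing, and it is constant on each interval $[a^k_j,a^k_{j+1})$. Explicitly, if $s\bmod q_k\in[a^k_j,a^k_{j+1})$, then

$$
f_k(s)=T_{kj}-W_k\lfloor s/q_k\rfloor,\quad\text{where}\quad T_{kj}=\sum_{i\in I_k:\,b_i>a^k_j}v_i,\quad W_k=\sum_{i\in I_k}v_i. \tag{4}
$$

For $t\ge0$, let $\sigma_k(t)$ be the smallest minimizer of $F_k$ on $[t,\infty)$. Thus $\sigma_0(t)=t$. For $k\ge1$, the difference $F_k(s+q_k)-F_k(s)$ is a constant, which is nonnegative by (3). Moreover, the breakpoints of levels $1,\dots,k$ cut $[t,t+q_k)$ into finitely many half-open intervals on which $F_k$ is nondecreasing. So $\sigma_k(t)$ exists, it equals $t$ or a breakpoint, and

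$$
t\le\sigma_k(t)<t+q_k,\qquad \sigma_k(t+q_k)=\sigma_k(t)+q_k. \tag{5}
$$

The definition also gives

$$
\sigma_k(t')=\sigma_k(t)\quad\text{whenever } t\le t'\le\sigma_k(t). \tag{6}
$$

In particular, $\sigma_k$ is nondecreasing.

The *states* of level $k$ are the elements of

$$
S_k=\{0\}\cup\{b_i\bmod q_k\mid i\in I_k\cup\dots\cup I_m\}.
$$

There are at most $n+1$ of them, and they include the breakpoints of level $k$ in $[0,q_k)$. If $t\bmod q_k\in S_k$, then $t\bmod q_l\in S_l$ for all $l\le k$.

## 3 The algorithm

Let $a<a'$ be consecutive breakpoints of level $k$, and let $t\in[a,a')$. We say that $t$ *stays* at level $k$ if $\sigma_k(t)<a'$, and that it *jumps* otherwise. By (5), this depends only on $t\bmod q_k$. Part (i) of the next lemma is the counterpart of the two-way recursion of [3]. The saving comes from part (iii).

**Lemma 1** *With this notation, the following hold.*

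(i) *If $t$ stays, then $\sigma_k(t)=\sigma_{k-1}(t)$. If $t$ jumps, then $\sigma_k(t)=\sigma_k(a')$.*

(ii) *The point $t$ stays if and only if $\sigma_{k-1}(t)<a'$ and $F_k(\sigma_{k-1}(t))\le F_k(\sigma_k(a'))$.*

(iii) *If $t$ jumps, then so does every point of $[t,a')$.*

*Proof.* Let $\bar s=\sigma_{k-1}(t)$. For $t\le s<\bar s$ we have $F_{k-1}(s)>F_{k-1}(\bar s)$ and $f_k(s)\ge f_k(\bar s)$, so $F_k(s)>F_k(\bar s)$. Therefore $\bar s\le\sigma_k(t)$.

If $t$ stays, both $\bar s$ and $\sigma_k(t)$ lie in $[t,a')$, where $f_k$ is constant. Then $F_k(\bar s)\le F_k(\sigma_k(t))$, and so $\bar s=\sigma_k(t)$. If $t$ jumps, (6) gives $\sigma_k(t)=\sigma_k(a')$. This proves (i) and the "only if" part of (ii).

If $t$ jumps, the smallest minimizer on $[t,\infty)$ is $\sigma_k(a')$, so every point of $[t,a')$ has a strictly larger value of $F_k$. This completes (ii). Part (iii) holds because $\sigma_k$ is nondecreasing. $\square$

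**Lemma 2** *For $1\le j\le p_k$, the point $\sigma_k(a^k_j)$ is the smallest minimizer of $F_k$ among the points $\sigma_{k-1}(a^k_l)$, $j\le l\le2p_k-1$.*

*Proof.* All these points lie in $[a^k_j,\infty)$, so it is enough to show that $\sigma_k(a^k_j)$ is one of them. By (5), it lies in $[a^k_l,a^k_{l+1})$ for some $l$ in the given range. By (6), it equals $\sigma_k(a^k_l)$. Thus $a^k_l$ stays, and Lemma 1(i) applies. $\square$

The algorithm performs two steps for each $k=1,\dots,m$.

1. Scan the points $\sigma_{k-1}(a^k_l)$ for $l=2p_k-1,\dots,1$, keeping the best one for $F_k$ and breaking ties in favor of the smaller point. By Lemma 2, this yields $\sigma_k(a^k_j)$ for $j=1,\dots,p_k$. Store these points.
2. For $j=0,\dots,p_k-1$, find by binary search the first state in $[a^k_j,a^k_{j+1})$ that jumps, if there is one, using Lemma 1(ii) and (iii). Mark all states that jump.

Once levels $1,\dots,k$ are processed, we can *look up* $\sigma_k(t)$ for any $t$ with $t\bmod q_k\in S_k$. If $t$ jumps at none of these levels, then $\sigma_k(t)=t$. Otherwise let $l\le k$ be the highest level at which it jumps, and let $t\bmod q_l\in[a^l_j,a^l_{j+1})$. By Lemma 1(i) and (5),

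$$
\sigma_k(t)=q_l\lfloor t/q_l\rfloor+\sigma_l(a^l_{j+1}), \tag{7}
$$

and the last term has been stored. This supplies the points needed at level $k+1$, and at the end it gives the optimum $\sigma_m(0)$.

Since $\sum_kp_k\le2n$, the algorithm makes $O(n\log n)$ look-ups and $O(n\log n)$ *comparisons* of the form $F_k(t)\le F_k(t')$. Every point involved lies in $[0,3q_m)$ and has its fractional part in $S_1$, so it has size $O(C)$.

**Locating a point.** Writing down all states could take order $nmC$ bits, so we represent them implicitly. For $k<m$, let $d_k(t)=\lfloor t/q_k\rfloor\bmod\rho_k$. For $k\le m$, let $\pi_k(t)$ be the number of elements of $S_k$ that are at most $t\bmod q_k$.

**Lemma 3** *All sets $S_k$ can be sorted, in an implicit representation, in total time $\tilde O(nC)$. Afterwards, each of the following tasks takes time $\tilde O(C)$: producing the state of a given level and rank; computing all $d_k(t)$ and $\pi_k(t)$ for a rational $t\ge0$ of size $O(C)$; performing a look-up.*

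*Proof.* The numbers $d_k(t)$ are the digits of $\lfloor t\rfloor\bmod q_m$ in the mixed radix system $\rho_1,\dots,\rho_{m-1}$. To find them, divide by the product of the first half of the radices, and recurse on the remainder and the quotient. At each of the $O(\log m)$ depths the operands have total size $O(C)$, so this takes time $\tilde O(C)$. We first do this for every $b_i$.

Sort $S_1$ explicitly. Since

$$
t\bmod q_{k+1}=d_k(t)\,q_k+(t\bmod q_k),
$$

a state $r\in S_{k+1}$ satisfies $r\le t\bmod q_{k+1}$ if and only if $(d_k(r),\pi_k(r))$ is lexicographically at most $(d_k(t),\pi_k(t))$. Here we use that $r\bmod q_k\in S_k$.

Represent $r$ by this pair, together with the index of a row from which it arises if $r\neq0$. From that row, $r$ is recovered by one division. Once $S_k$ is sorted, sorting the pairs for $S_{k+1}$ and merging equal ones takes time $\tilde O(n\log\rho_k)$. Likewise, $\pi_{k+1}(t)$ is found from $\pi_k(t)$ by binary search in time $\tilde O(\log\rho_k)$. Summing over $k$ gives the stated bounds.

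While sorting, we record for each state the interval $[a^k_j,a^k_{j+1})$ that contains it. Then $\pi_k(t)$ identifies the interval containing $t\bmod q_k$, and also the mark of $t\bmod q_k$ if this is a state. A look-up now needs only a scan of at most $m$ marks and formula (7). $\square$

**Comparing two points.** We precompute the $O(n)$ numbers $T_{kj}$ and $W_k$.

**Lemma 4** *For an integral objective, a comparison can be decided deterministically in time $\tilde O(C+mV)$.*

*Proof.* We evaluate both sides exactly. By (4) and Lemma 3, the only difficulty is the sum $\sum_{l\le k}W_lx_l$, where $x_l=\lfloor t/q_l\rfloor$. With $z_l=\sum_{i=l}^kW_ix_i$ we have, for $l<k$,

$$
x_l=\rho_lx_{l+1}+d_l(t),\qquad z_l=z_{l+1}+W_lx_l.
$$

So $(x_l,z_l,1)$ is the image of $(x_{l+1},z_{l+1},1)$ under an integer $3\times3$ matrix whose entries have size $O(V+\log n+\log\rho_l)$. These matrices have total size $\tilde O(C+mV)$. Multiplying them along a balanced binary tree gives $z_1$ within the claimed time. $\square$

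The factor $m$ can be avoided, because only the sign of a difference is needed. We find it by a binary search over the precision with tests modulo a random prime, as in [14, 17]. The same $O(n)$ long numbers serve all comparisons, so their residues are tabulated only once.

**Lemma 5** *Let the objective be integral, let $L=n(C+V)$, and fix $\gamma>0$. After randomized preprocessing in time $\tilde O(L)$, each comparison of the algorithm can be answered in time $\tilde O(C+V)$. With probability at least $1-L^{-\gamma}$, all answers are correct.*

*Proof.* Let $\Psi=f_1+\dots+f_k$, which is integer-valued. Then $F_k(t)\le F_k(t')$ holds if and only if the integer

$$
X=\Psi(t)-\Psi(t')-\lfloor w(t'-t)\rfloor
$$

is nonpositive. Precompute $U_1=W_1$ and $U_{l+1}=\rho_lU_l+W_{l+1}$, so that $U_l=\sum_{i\le l}W_iq_l/q_i$. Expanding the quotients in digits gives

$$
\sum_{l\le k}W_l\lfloor t/q_l\rfloor=\sum_{l<k}d_l(t)\,U_l+\lfloor t/q_k\rfloor\,U_k .
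$$

The multipliers of the $U_l$ have $O(C)$ bits in total. Write them in binary and use (4). In time $\tilde O(C+V)$ we obtain a representation

$$
X=\sum_{j=1}^K\varepsilon_j2^{e_j}A_j,\qquad \varepsilon_j=\pm1,\quad 1\le K=O(C).
$$

Here one of the $A_j$ is $|\lfloor w(t'-t)\rfloor|$. Each of the others is one of the nonnegative integers $T_{li}$, $U_l$, and is specified by its index. Fix in advance $B=O(C+V+\log n)$ such that always $0\le e_j\le B$ and $2^{e_j}A_j<2^B$.

For $0\le h\le B$, put $X_h=\sum_j\varepsilon_j\lfloor2^{e_j-h}A_j\rfloor$. Then $X_0=X$, $X_B=0$, and

$$
|2^{-h}X-X_h|<K,\qquad |X_h-2X_{h+1}|\le K\quad(h<B). \tag{8}
$$

Call $h$ *small* if $|X_h|<K$. If $0$ is small, take $h=0$. Otherwise, since $B$ is small, bisection finds an $h$ such that $h+1$ is small and $h$ is not; this does not require monotonicity. In both cases (8) shows that $|X_h|<3K$ and that $X$ has the sign of $X_h$.

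We carry out this search modulo a prime $P>6K$, chosen once for the whole algorithm. For each of the $O(n)$ stored numbers $A$, tabulate $\lfloor2^eA\rfloor\bmod P$ for $-B\le e\le B$. Each entry comes from the preceding one by doubling and adding a bit, so all tables take time $\tilde O(L)$. The table of the one additional number is built during the comparison, in time $\tilde O(C+V)$. Now $X_h\bmod P$ can be computed in time $\tilde O(K)$.

We declare $h$ small if the residue of $X_h$ of least absolute value lies in $(-K,K)$. If the $O(\log B)$ declarations are right, this residue equals $X_h$ for the final $h$, and we have the sign of $X$.

A declaration can be wrong only if $P$ divides a nonzero integer $X_h-x$ with $|x|<K$. Such an integer has $O(B+\log K)$ prime divisors. Consider the run of the algorithm in which all declarations are made correctly. This run does not depend on $P$, and its declarations exclude only $\tilde O(nCB)=\tilde O(L^2)$ primes. For any other $P$, the actual run coincides with it, by induction on the declarations.

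Let $\Gamma$ be a sufficiently large constant times $L^{\gamma+3}$. The interval $[\Gamma,2\Gamma]$ contains $\Omega(\Gamma/\log\Gamma)$ primes, so a uniformly random one is excluded with probability at most $L^{-\gamma}/2$. Testing polylogarithmically many random integers of the interval for primality produces a uniformly random prime, except with probability $L^{-\gamma}/2$. $\square$

**Theorem 6** *One can find an optimal solution of $\min\{v_0s+\sum_iv_iy_i\}$ over the set (1), or detect unboundedness,*

(a) *for integral objectives, in time $\tilde O(n(C+V))$, with error probability at most $(n(C+V))^{-\gamma}$ for any fixed $\gamma>0$;*

(b) *for integral objectives, deterministically in time $\tilde O(n(C+mV))$;*

(c) *for real objectives, deterministically with $O(nm\log(2n/m))$ arithmetic operations, counting comparisons and roundings.*

*Proof.* The normalization, the preprocessing and the recovery of $y$ from $s=\sigma_m(0)$ take time $\tilde O(n(C+V))$. Writing the marks takes time $\tilde O(nm)$, and $m=O(C)$. The $O(n\log n)$ look-ups and comparisons are covered by Lemmas 3, 4 and 5. In the randomized version we abort any run that exceeds the time bound of an error-free run. This proves (a) and (b).

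For (c), index the states by rows, allowing repetitions, and store $\sigma_k(r)$ and $F_k(\sigma_k(r))$ for every state $r$. By periodicity, each point $\sigma_{k-1}(t)$ needed at level $k$ is then available, with its value of $F_{k-1}$, in $O(1)$ operations. Locating a point among the sorted breakpoints of level $k$, and so evaluating $f_k$ by (4), takes $O(\log(n_k+1))$ operations. In Step 2, apply Lemma 1(ii) to every state. Level $k$ costs $O(n\log(n_k+1))$ operations, including the sorting of its breakpoints. By concavity, $\sum_k\log(n_k+1)\le m\log(2n/m)$. $\square$

The bound in (c) is always $O(n^2)$.

**Example.** Let $c=(1,4,8,8,8)$, $b=(0,0,1,3,6)$, $w=8$ and $v=(6,5,1,3,1)$. Every integer stays at level 1. At level 2 the states are $0,1,2,3$, where $F_2$ takes the values $0,2,4,6$. Since $\sigma_2(4)=4$ and $F_2(4)=3$, the first state that jumps is $2$. By (7), $\sigma_2$ maps the breakpoints $0,1,3,6$ of level 3 to $0,1,4,8$. There $F_3$ takes the values $5,6,4,6$. The optimum is $s=4$, $y=(-4,-1,0,0,1)$.

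## 4 A compact extended formulation

For comparison with the lower bound of the next section, we record a formulation with $O(nm)$ nonzero coefficients. It is a flow formulation, as in [3, 12]. We do not claim the order $nm$ as new: to our knowledge, the approach of [2] gives $O(nm)$ variables and constraints when rows of equal capacity are grouped (see [6]).

Consider the digraph with a node $(k,r)$ for each $r\in S_k$, $1\le k\le m$, and a sink. Let $r+\delta_{kr}$ be the successor of $r$ in $S_k\cup\{q_k\}$. Two arcs leave $(k,r)$:

- an arc to $(k,(r+\delta_{kr})\bmod q_k)$, with flow $x_{kr}$;
- an arc to $(k-1,r\bmod q_{k-1})$, or to the sink if $k=1$, with flow $z_{kr}$.

The arcs of the first kind form one directed cycle at each level. Require $(x,z)$ to be a nonnegative unit flow from $(m,0)$ to the sink, put $t_{m+1}=0$, and impose

$$
\begin{aligned}
&t_k=t_{k+1}+\sum_{r\in S_k}\delta_{kr}x_{kr},\qquad q_ku_k=t_k-\sum_{r\in S_k}rz_{kr}, && k=1,\dots,m,\\
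&y_i\ge\sum_{r\in S_k:\,r<b_i}z_{kr}-u_k, && i\in I_k,\ k=1,\dots,m,\\
&s\ge t_1.
\end{aligned} \tag{9}
$$

**Proposition 7** *This system is an extended formulation of $\operatorname{conv}(M)$. It can be written with $O(nm)$ variables, constraints and nonzero coefficients.*

*Proof.* An integral unit flow leaves each level by exactly one arc. Within a level it consists of a path and some full turns of the cycle. Hence integral unit flows correspond to walks from $(m,0)$ to the sink.

For a walk, $0\le t_m\le\dots\le t_1$, and downward induction shows that it leaves level $k$ from the node $(k,t_k\bmod q_k)$. Thus $u_k=\lfloor t_k/q_k\rfloor$, and the lower bound on $y_i$ in (9) is $\lceil(b_i-t_k)/q_k\rceil$. Since $t_1\ge t_k$, the vector of lower bounds on $(s,y)$ belongs to $M$. The flow polyhedron is the convex hull of its integral points, and $\operatorname{conv}(M)$ is closed under adding nonnegative vectors. So the projection is contained in $\operatorname{conv}(M)$.

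Conversely, let $(s,y)\in M$, and let $t_k$ be the largest element of $S_k+q_k\mathbb Z$ that is at most $s$. These sets grow as $k$ decreases, so $0\le t_m\le\dots\le t_1\le s$, and the $t_k$ come from a walk. No breakpoint of level $k$ lies in $(t_k,s]$. Therefore $y_i\ge\lceil(b_i-s)/q_k\rceil=\lceil(b_i-t_k)/q_k\rceil$ for $i\in I_k$, and (9) holds.

For the size, introduce a variable for each partial sum of the $z_{kr}$ at each level, defined from the preceding partial sum. $\square$

## 5 Lower bounds

One family of instances gives all three results of this section. For $2\le m\le n$, put $h=\lfloor m/2\rfloor$ and $N=n-h$, so that $Nh\ge nm/6$. Given an integer $R\ge2$ and a matrix $A\in\{0,\dots,R-1\}^{N\times h}$, let

$$
Q=(N+1)R^h,\qquad \beta_j=jR^h+\sum_{l=1}^hA_{jl}R^{l-1},\quad j=1,\dots,N.
$$

Then $0<\beta_1<\dots<\beta_N<Q$. Let $M(R,A)$ be the set of points $(s,y,z)\in\mathbb R_+\times\mathbb Z^h\times\mathbb Z^N$ with

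$$
s+R^ky_k\ge0\quad(k=1,\dots,h),\qquad s+Qz_j\ge\beta_j\quad(j=1,\dots,N).
$$

This is a set of the form (1), with $n$ rows and $h+1\le m$ capacities. Define the $N\times h$ matrix $D=D(R,A)$ by

$$
D_{jk}=\beta_j\bmod R^k=\sum_{l\le k}A_{jl}R^{l-1}.
$$

We count parameters, as Fiorini, Rothvoss and Tiwary [8] and Padrol [15] do for generic polytopes. Our instances are specified by only $O(n)$ integers, but their remainders behave like $Nh$ independent real numbers.

We need three standard facts [1]. A set defined by a first-order formula over the reals is semialgebraic. A projection does not increase the dimension of a semialgebraic set, and preserves it if its fibers on the set are finite. A semialgebraic subset of $\mathbb R^d$ of dimension less than $d$ lies in the zero set of a nonzero polynomial.

**Lemma 8** *Let $Z\subseteq\mathbb R^\nu\times\mathbb R^{N\times h}$ be semialgebraic, with finitely many points above each point of $\mathbb R^\nu$. If the projection of $Z$ to $\mathbb R^{N\times h}$ contains every $D(R,A)$, then $\nu\ge Nh$.*

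*Proof.* The projection has dimension at most $\nu$. If $\nu<Nh$, some nonzero polynomial $\varphi$ vanishes at every $D(R,A)$. Fix $R\ge2$ larger than its degree. The map $A\mapsto D(R,A)$ is linear and invertible, so $\varphi(D(R,A))$ is a nonzero polynomial in $A$ of degree less than $R$. Such a polynomial cannot vanish on all of $\{0,\dots,R-1\}^{N\times h}$. $\square$

**Theorem 9** *For all $2\le m\le n$, there is a set (1) with $n$ rows and at most $m$ capacities such that every extended formulation of its convex hull has at least $nm/6-1$ nonzero coefficients. Right-hand sides are counted, and coefficients may be arbitrary reals.*

*Proof.* Fix $j$, and minimize lexicographically over $M(R,A)$ first $s+Qz_j$, then $s$, and then the remaining variables. The unique optimum has $s=\beta_j$ and $y_k=-\lfloor\beta_j/R^k\rfloor$. It is a vertex of the convex hull, and at this vertex $(s+R^ky_k)_{k\le h}$ is row $j$ of $D(R,A)$.

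Suppose that every $\operatorname{conv}(M(R,A))$ has a formulation with at most $\nu$ nonzero coefficients. After zero rows and unused additional variables are deleted, there are finitely many patterns for the positions of these coefficients. Let $Z$ consist of the triples $(\xi,R,D)\in\mathbb R^\nu\times\mathbb R\times\mathbb R^{N\times h}$ with the following property: for some pattern filled with the entries of $\xi$, each row of $D$ equals $(s+R^ky_k)_{k\le h}$ at some vertex of the projected polyhedron.

The set $Z$ is semialgebraic. A polyhedron has finitely many vertices, so each $(\xi,R)$ admits finitely many $D$. Every $D(R,A)$ occurs, and Lemma 8 gives $\nu+1\ge Nh$. $\square$

Thus the order $nm$ in Proposition 7 is best possible, and for $m=n$ so is the order $n^2$ in [3].

**Arithmetic operations.** For $u\in\mathbb R^h$ and $g\in\mathbb R^N$, with $\beta_0=g_0=0$, consider the objective

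$$
s+\sum_{k=1}^hu_k(s+R^ky_k)+\sum_{j=1}^N(\beta_j-\beta_{j-1}+g_j-g_{j-1})z_j. \tag{10}
$$

Let $\mathcal U$ be the open set of pairs $(u,g)$ with $u>0$, $\sum_kR^ku_k<1/2$ and $|g_j|<1/2$ for all $j$.

**Lemma 10** *For $(u,g)\in\mathcal U$, the minimum of (10) over $M(R,A)$ is $\beta_N+g_N+\mu(u,g)$, where*

$$
\mu(u,g)=\min\Big\{0,\ \min_{1\le j\le N}(Du-g)_j\Big\}.
$$

*Proof.* All integer variables have positive coefficients, so for fixed $s$ they take their least feasible values. Call the resulting objective value $\Phi(s)$. Since $\Phi(s+Q)-\Phi(s)=Q-\beta_N-g_N>0$, we may assume $s<Q$. Put $\beta_{N+1}=Q$. For $0\le j\le N$ and $s\in[\beta_j,\beta_{j+1})$,

$$
\Phi(s)=(s-\beta_j)+\sum_ku_k\,(s\bmod R^k)+\beta_N+g_N-g_j.
$$

This expression increases on $[\beta_j,\beta_j+1)$, and the sum over $k$ always lies in $[0,1/2)$. So its minimum on the interval is at $\beta_j$. The value there is $\beta_N+g_N$ for $j=0$, and $\beta_N+g_N+(Du-g)_j$ for $j\ge1$. $\square$

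In an *arithmetic algorithm*, each step is an addition, subtraction, multiplication, division, sign test or rounding down. Its operands are objective coefficients, earlier results or real constants. The choice of a step, and of its constants, may depend in any way on the constraint data and on the outcomes of earlier sign tests and roundings. This model includes the algorithms of [3] and of Theorem 6(c).

**Theorem 11** *Let $2\le m\le n$. Suppose that a deterministic arithmetic algorithm finds the optimal value, or an optimal solution, for every bounded real objective over every set (1) with $n$ rows and at most $m$ capacities. Then it takes at least $nm/18-O(n)$ steps in the worst case.*

*Proof.* By Lemma 10, adding $O(n)$ steps yields an algorithm that computes $\mu$ on $\mathcal U$, for every $R$ and $A$. Suppose that it takes at most $\tau$ steps. Fix $R$ and $A$, and let $\Lambda=\{(u,g)\mid g=Du\}$. This subspace meets $\mathcal U$, as one sees by taking $u>0$ small.

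We first find a nonempty relatively open subset of $\Lambda\cap\mathcal U$ on which all runs have the same outcomes. Suppose that the outcomes agree on such a subset up to some step. The next quantity to be tested or rounded is then a continuous function on this subset. Its sign is constant near any point where it is nonzero, and is constant everywhere if there is no such point. Its integer part is constant near any point where it is not an integer, and is locally constant everywhere if there is no such point. So we can shrink the subset to make the next outcome constant. After at most $\tau$ steps we are done.

Choose $x^0$ in the final subset. Choose also an open ball in $\mathcal U$, with center $x^0$ and radius $\epsilon$, whose intersection with $\Lambda$ lies in this subset. Let $\kappa_k=\sum_jD_{jk}$. Let $Y$ be the set of points $(u,g)$ in the ball such that

- the steps of the run at $x^0$, applied to $(u,g)$, are defined, have the same outcomes as at $x^0$, and return $0$;
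- $\sum_k\kappa_ku_k=\sum_jg_j$.

Every point of $\Lambda$ in the ball belongs to $Y$. Conversely, at a point of $Y$ the algorithm returns $0$, so $Du-g\ge0$. By the second condition the entries of $Du-g$ sum to zero, so $Du=g$. Hence $Y$ spans $\Lambda$, and therefore determines $D$.

The definition of $Y$ has a discrete part, namely the operations, the sources of their operands and the outcomes of the sign tests. For this part there are finitely many possibilities, independently of $R$ and $A$. It also has real parameters: at most $2\tau$ constants, at most $\tau$ outcomes of roundings, and $x^0,\epsilon,\kappa$. These are at most $\nu=3\tau+2n+1$ numbers.

Let $Z$ be the set of pairs $(\xi,D)\in\mathbb R^\nu\times\mathbb R^{N\times h}$ such that, for some discrete part, the set $Y$ defined with parameters $\xi$ spans the graph of $D$. Then $Z$ satisfies the hypotheses of Lemma 8, and so $3\tau+2n+1\ge Nh\ge nm/6$. $\square$

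For $m=n$ the bound is $\Omega(n^2)$, matching [3]. For all $m$ above an absolute constant, it matches Theorem 6(c) up to a factor $O(\log(2n/m))$.

**The role of randomness.** The same instances show what it would take to make Theorem 6(a) deterministic.

**Theorem 12** *Suppose that integral objectives can be minimized over (1) deterministically in time $\tilde O(n(C+V))$. Then, given $A,B\in\{0,1\}^{N\times N}$ and $E\in\{0,\dots,N\}^{N\times N}$, one can decide whether $AB=E$ deterministically in time $N^2(\log N)^{O(1)}$.*

*Proof.* Let $\lambda$ be the least power of two greater than $N$. Put $\eta=(1,\lambda,\dots,\lambda^{N-1})^\top$, $x=B\eta$ and $e=E\eta$. The entries of $x$ and $e$ are obtained by concatenating bits. By uniqueness of expansions in base $\lambda$, we have $AB=E$ if and only if $Ax=e$.

Use $M(2,A)$ with $h=N$. Then $Ax=D\xi$, where $\xi_k=x_k/2^{k-1}-x_{k+1}/2^k$ and $x_{N+1}=0$. With $\epsilon=\lambda^{-N-1}2^{-N-2}$, put

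$$
u^\pm=\epsilon(\lambda^N\mathbf 1\pm\xi),\qquad g^\pm=\epsilon(\lambda^ND\mathbf 1\pm e).
$$

Both pairs lie in $\mathcal U$, because $|\xi_k|<\lambda^N$, $0\le e_j<\lambda^N$ and $0\le D_{jk}<2^N$. Moreover, $Du^\pm-g^\pm=\pm\epsilon(Ax-e)$. So $Ax=e$ if and only if $\mu(u^+,g^+)=\mu(u^-,g^-)=0$. By Lemma 10, two optimizations decide this.

Each entry $(D\mathbf 1)_j=\sum_l(N-l+1)A_{jl}2^{l-1}$ is computed in time $\tilde O(N)$ by propagating carries. The rest of the construction takes $O(N)$ operations on numbers of size $O(N\log N)$. Multiplying (10) by $2^N/\epsilon$ makes it integral. The two instances have $n=2N$, $C=O(N)$ and $V=O(N\log N)$, which gives the claimed time. $\square$
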